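# The Cost of Size-Change Termination in the Untyped λ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Bohr gave an automatic size-change test for call-by-value termination of untyped λ-expressions. We show that deciding whether an expression passes their test is PSPACE-complete, both for single closed expressions and for regular sets given by a grammar.

Their size-change graphs look one level into a closure. We extend the rules to look $d$ levels deep. The resulting test is EXPTIME-complete for every fixed $d\ge2$, and 2-EXPTIME-complete when $d$ is part of the input, in unary. It is undecidable whether a closed expression passes at some depth. The PSPACE and EXPTIME lower bounds also hold for every sound termination analysis that accepts all closed expressions passing at depth one and depth two, respectively.

*Key words and phrases:* termination analysis, untyped lambda calculus, size-change principle, computational complexity.

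## 1. Introduction

The analysis of Jones and Bohr [4] treats closures as finite trees. It generates size-change graphs alongside a control-flow analysis, and accepts a program if every infinite call sequence would make some closure shrink infinitely often. Parts of a closure are identified by *name paths*. These are defined for any length, but the analysis uses only paths of length at most one. The authors remark that the graphs could hold more information, and prefer the simpler version. They prove that the test is effective, and give no complexity bound.

We ask what the test costs, and what is saved by keeping the paths so short.

### Contribution of this paper

Let $T_1$ be the test of [4], and let $T_d$ be its extension to paths of length at most $d$ (Section 2).

**Theorem 1.1.**

1. Deciding whether a program passes $T_1$ is PSPACE-complete.
2. For each fixed $d\ge2$, deciding whether it passes $T_d$ is EXPTIME-complete.
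3. If $d$ is part of the input, written in unary, the problem is 2-EXPTIME-complete.
4. It is undecidable whether a program passes $T_d$ for some $d$.

The upper bounds allow programs with λ-regular inputs. The lower bounds hold already for closed expressions of the pure λ-calculus.

**Theorem 1.2.** Let $\mathcal A$ be any set of closed λ-expressions that terminate under call-by-value. If $\mathcal A$ contains all closed expressions that pass $T_1$, it is PSPACE-hard. If it contains all that pass $T_2$, it is EXPTIME-hard.

Part 1 matches the bound for first-order programs, but neither half is inherited from that case. A first-order program has one graph per call site. A λ-expression can have exponentially many, generated by rules with several recursive premises. Our polynomial-space algorithm rests on an asymmetry in those rules: at depth one, an operand contributes at most one arc to a call. Part 2 shows that the bound is lost at the next depth, unless PSPACE = EXPTIME.

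For the lower bounds, the obstacle is that the calculus has no conditionals or tuples. If they are encoded as functions, the flow analysis confuses all the places where one encoded value is inspected.

### 1.1. Related work

*First-order programs.* Lee, Jones and Ben-Amram [6] proved first-order size-change termination PSPACE-complete. We take from their proof the idea of simulating a Boolean program so that a wrongly taken branch causes descent. Hyvernat [3] refines the first-order criterion by recording constructors up to a chosen depth.

*Higher-order programs.* A depth parameter for environment paths is due to Sereni and Jones [10]. Sereni [11] compares the programs accepted under different flow analyses. Our $T_d$ applies the depth parameter directly to the rules of [4], and we do not claim that it coincides with their analyses. We know of no earlier complexity classification of the higher-order tests.

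*Complexity of flow analysis.* Monovariant flow analysis is PTIME-complete, and $k$-CFA is EXPTIME-complete for $k\ge1$; see Van Horn [12]. All our tests are monovariant, so their cost has a different source. Closest in spirit is the work of Muth and Debray [7], who prove PSPACE-hardness for relational data-flow analyses and EXPTIME-hardness for interprocedural versions.

## 2. Size-change tests of depth $d$

We use the syntax and the call-by-value environment semantics of [4]. A *program* $P$ is a closed λ-expression. For the upper bounds, $P$ may also contain nonterminals of a λ-regular grammar [4, §8], each generating at least one expression. The subexpressions of $P$ then include those of the productions. The set $fv(A)$ consists of the variables free in some expression generated by $A$, and is computable in polynomial time.

Let $n$ be the size of $P$, including the grammar, and let $V$ be its set of variables.

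### 2.1. Names and graphs

**Definition 2.1.** Fix $d\ge1$. The *names* of $e$ are the empty string $\epsilon$ and the strings $xp$ with $x\in fv(e)$, $p\in V^*$ and $|xp|\le d$.

A *graph* from $e$ to $e'$ is a set of arcs from names of $e$ to names of $e'$. An arc is either $p\xrightarrow{=}q$ or *strict*, $p\xrightarrow{\downarrow}q$. The composition $G;H$ has an arc from $p$ to $q$ if an arc of $G$ followed by an arc of $H$ leads from $p$ to $q$. It is strict if some such pair contains a strict arc.

In a state $e:\rho$, the name $\epsilon$ denotes the state itself, and $xp$ denotes whatever $p$ denotes in $\rho(x)$.

We use five elementary graphs. Each contains those of the listed arcs whose two ends are names.

| Graph | From, to | Arcs |
|---|---|---|
| $I$ | an expression to itself, or a nonterminal to a right-hand side | $p\xrightarrow{=}p$ |
| $D$ | $e_1@e_2$ to $e_1$ or $e_2$ | $\epsilon\xrightarrow{\downarrow}\epsilon$; and $p\xrightarrow{=}p$ for $p\ne\epsilon$ |
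| $L_x$ | $x$ to a value $v$ | $xp\xrightarrow{=}p$; and $xp\xrightarrow{\downarrow}pq$ for $q\ne\epsilon$ |
| $E_x$ | $\lambda x.e_0$ to $e_0$ | $p\xrightarrow{=}p$ for $p\ne\epsilon$; and $\epsilon\xrightarrow{\downarrow}\epsilon$ if $x\notin fv(e_0)$ |
| $B_x$ | a value $v$ to $e_0$ | $p\xrightarrow{=}xp$ |

### 2.2. Evaluation and call rules

**Definition 2.2.** The judgements $e\Downarrow v,G$ and $e\to e',G$, on subexpressions of $P$, are generated by the following rules.

- (Value) $\lambda x.e\Downarrow\lambda x.e,\ I$.
- (Var) If $e_1@e_2$ occurs in $P$, $e_1\Downarrow\lambda x.e_0,G_1$ and $e_2\Downarrow v,G_2$, then $x\Downarrow v,\ L_x$.
- (Operator), (Operand) $e_1@e_2\to e_1,\ D$ and $e_1@e_2\to e_2,\ D$.
- (Call) If $e_1\Downarrow\lambda x.e_0,G_1$ and $e_2\Downarrow v,G_2$, then
$$e_1@e_2\to_c e_0,\quad (D;G_1;E_x)\cup(D;G_2;B_x).$$
- (Gram) If $A::=e$ is a production, then $A\to_n e,\ I$.
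- (Result) If $e\to_c e',G'$ or $e\to_n e',G'$, and $e'\Downarrow v,G$, then $e\Downarrow v,\ G';G$.

The relation $\to$ includes $\to_c$ and $\to_n$.

For $d=1$ these are the rules of [4, §6.3 and §8.5]. The two halves of the graph in (Call) are written $G_1^{-\epsilon/\lambda x.e_0}$ and $G_2^{\epsilon\mapsto x}$ there.

**Definition 2.3.** $P$ *passes* $T_d$ if every infinite call path $P=e_0\to e_1\to\cdots$, with any choice of derivable graphs for its steps, has a thread of infinite descent. Such a thread is a chain of consecutive arcs, starting at any step, infinitely many of which are strict.

**Lemma 2.4** (Soundness). If a program without nonterminals passes $T_d$, its call-by-value evaluation terminates.

For $d=1$ this is proved in [4]. The general case is in Appendix A.

**Lemma 2.5** ([6]). $P$ fails $T_d$ if and only if some cycle of calls, reachable from $P$, has a composite graph $G$ with $G;G=G$ and no arc $p\xrightarrow{\downarrow}p$.

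There are at most $M=(n+1)^d$ names, and hence $2^{O(M^2)}$ graphs. Applying the rules exhaustively and closing under composition therefore decides $T_d$ in time $2^{O(M^2)}$. This proves the upper bounds in parts 2 and 3 of Theorem 1.1.

## 3. Depth one needs only polynomial space

In this section $d=1$. Put $m=|V|+1$.

### 3.1. An operand contributes one arc

Each elementary graph has at most one arc into each name. Composition preserves this property, and the two halves in (Call) have disjoint targets. So all derivable graphs have it.

An *origin* is either $\bot$ or a pair $(p,r)$, where $p\in V\cup\{\epsilon\}$ and $r\in\{=,\downarrow\}$. We view a graph $G$ as a table of $m$ origins: $G(q)$ describes the arc into $q$, and is $\bot$ if there is none. Define $G\cdot\bot=\bot$ and $G\cdot(p,=)=G(p)$. Let $G\cdot(p,\downarrow)$ be $G(p)$ made strict, or $\bot$ if $G(p)=\bot$. Then
$$(G;H)(q)=G\cdot H(q),$$
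and the graph in (Call) is
$$(D;G_1;E_x)\,[\,x\mapsto D\cdot G_2(\epsilon)\,].$$
Here and below, the update is omitted when $x\notin fv(e_0)$.

Thus (Call) uses only one entry of $G_2$. Define the *summary* of $e\Downarrow v,G$ to be the triple $(e,v,G(\epsilon))$. There are $O(n^3)$ possible triples. Let $\Sigma^*$ be the set of summaries of derivable evaluations.

For a set $\Sigma$ of triples, define $\Downarrow_\Sigma$ by changing two rules of Definition 2.2:

- In (Var), the two evaluation premises become $(e_1,\lambda x.e_0,o_1)\in\Sigma$ and $(e_2,v,o_2)\in\Sigma$.
- In (Call), the second premise becomes $(e_2,v,o)\in\Sigma$, and $o$ replaces $G_2(\epsilon)$.

Let $\Phi(\Sigma)$ be the set of summaries of $\Downarrow_\Sigma$. The map $\Phi$ is monotone.

**Lemma 3.1.** The relations $\Downarrow_{\Sigma^*}$ and $\Downarrow$ are equal, and $\Sigma^*$ is the least fixed point of $\Phi$.

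*Proof.* The equality follows by induction on derivations, in each direction. Hence $\Phi(\Sigma^*)=\Sigma^*$. If $\Phi(\Sigma)\subseteq\Sigma$, induction on derivations shows that every judgement of $\Downarrow$ holds for $\Downarrow_\Sigma$. Hence $\Sigma^*\subseteq\Sigma$. ∎

### 3.2. Evaluation is a pushdown run

The modified rules still recurse twice, on the operator and on the body. We turn them into a machine in the style of Krivine's [5]. A configuration $(e,H,\sigma)$ consists of an expression, a graph into $e$, and a stack of origins. The moves are:

- $(e_1@e_2,\,H,\,\sigma)\vdash(e_1,\ H;D,\ o'\sigma)$, where $(e_2,v,o)\in\Sigma$ for some $v$, and $o'=H\cdot(D\cdot o)$;
- $(\lambda x.e_0,\,H,\,o\sigma)\vdash(e_0,\ (H;E_x)[x\mapsto o],\ \sigma)$;
- $(x,H,\sigma)\vdash(v,\ H;L_x,\ \sigma)$, if the modified (Var) rule gives $x\Downarrow_\Sigma v$;
- $(A,H,\sigma)\vdash(e,\ H;I,\ \sigma)$, if $A::=e$.

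**Lemma 3.2.** Let $v$ be an abstraction. There is a run from $(e,H,[\,])$ to $(v,H',[\,])$ if and only if $H'=H;G$ for some $G$ with $e\Downarrow_\Sigma v,G$.

*Proof.* Use induction on the derivation in one direction and on the length of the run in the other. Only applications need comment.

A run from $e_1@e_2$ starts with a push. Split it at the matching pop. The part in between never reads the pushed symbol, so it corresponds to some $e_1\Downarrow_\Sigma\lambda x.e_0,G_1$. After the pop the stack is empty, and the graph is
$$(H;D;G_1;E_x)[x\mapsto H\cdot(D\cdot o)].$$
This is $H$ composed with the graph of (Call). The rest of the run corresponds to the second premise of (Result). Concatenating these pieces gives the converse. ∎

### 3.3. Most of the stack can be forgotten

The machine has exponentially many control states $(e,H)$. Reachability for such pushdown machines is EXPTIME-complete in general. Ours is special, because it never tests an origin and never combines two.

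**Lemma 3.3.** Given $\Sigma$, the relation $e\Downarrow_\Sigma v,G$ is decidable in polynomial space.

*Proof.* Consider a shortest run from $(e,I,[\,])$ to $(v,G,[\,])$. Let $Q=n(2m+1)^m$, which bounds the number of control states.

*The stack height is at most $Q^2$.* This is the usual pumping argument. Fix a moment of greatest height. For each positive level $i$ up to that height, take the maximal interval around this moment during which the height is at least $i$. The height is $i$ at both ends, and the bottom $i$ symbols are not read in between. If there are more than $Q^2$ levels, two intervals have the same first control state and the same last control state. Replacing the outer one by the inner one gives a shorter run.

*At most $m$ symbols matter at any time.* Call the table entries and the stack positions of a configuration its *cells*. After a move, each cell is either the constant $\bot$ or is computed from one cell of the previous configuration. Which cell this is does not depend on the contents of any cell.

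Mark the $m$ table entries of the last configuration. Working backwards, mark each cell from which a marked cell is computed. Every configuration then has at most $m$ marked cells. A stack symbol is read only when it is popped, so it is marked either throughout its life or not at all.

Now add an origin "?", and let anything computed from "?" be "?". Allow the machine to push "?" in place of the correct symbol. If it does this exactly for the unmarked symbols, all marked cells keep their correct contents. It then reaches $(v,G,[\,])$ with at most $m$ stack symbols other than "?" at any time.

Conversely, no move depends on the contents of a cell for its applicability. So every run of the new machine lifts to a run of the old one, which agrees with it on all cells other than "?". If the final table contains no "?", it is correct.

It therefore suffices to store the control state, the height in binary, and at most $m$ symbols with their positions in binary. This takes polynomial space, and Savitch's theorem [9] removes the nondeterminism. ∎

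**Theorem 3.4.** $T_1$ is decidable in polynomial space.

*Proof.* By Lemma 3.3, $\Phi$ is computable in polynomial space: try all graphs in turn. By Lemma 3.1, $O(n^3)$ iterations of $\Phi$ from $\emptyset$ yield $\Sigma^*$. We can then decide $e\Downarrow v,G$, and hence $e\to e',G$, in polynomial space.

To detect failure, guess a path from $P$ to some $e$, and then a cycle at $e$, one call at a time. Keep only the current expression and the composite graph of the cycle, and check the condition of Lemma 2.5. Savitch's theorem again gives a deterministic algorithm. ∎

At depth two an operand contributes a whole table of arcs, so summaries are no longer few.

## 4. Programming for a monovariant analysis

The lower bounds need programs whose analysis can be predicted. We write them in a notation where each data type is inspected by just one case distinction. Such programs translate into the λ-calculus by refunctionalisation [2].

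### 4.1. Schemes and their runs

**Definition 4.1.** A *scheme* has finitely many *sorts*, including a result sort Res. Each sort has a list of argument sorts and a nonempty finite set of *constructors*. Each constructor $c$ has a list $\bar y$ of sorted *fields* and one equation
$$c[\bar y](\bar x)=t.$$
The *parameters* $\bar x$ have the argument sorts of the sort of $c$, and every field occurs in $t$. A *procedure* is a constructor without fields that is alone in its sort.

*Data terms* are given by $u::=x\mid c[\bar u]$. A *body* $t$ is well sorted, uses only the variables $\bar y,\bar x$, and has one of three forms:

- a *return* $u$, of sort Res;
- a *jump* $r(\bar u)$, where $r$ is a variable or a procedure;
- a *nested call* $f(g(\bar u),\bar u')$, where $f$ and $g$ are procedures.

There is also a main body, without variables. Variables of different equations are distinct, although we reuse letters.

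A run is a sequence of *activations* of bodies, starting with the main body.

- A jump activates the equation of the constructor of $r$, and passes it $\bar u$.
- A nested call is suspended, and activates $g$ with $\bar u$.
- A return resumes the latest call still suspended, by activating its $f$. This $f$ receives the returned term, and also $\bar u'$ from the suspended activation. If no call is suspended, the run ends.

In the *true run*, a jump uses the actual value of $r$. A *blind run* ignores values: a jump may choose any constructor of the sort of $r$.

An activation is *inner* if it lies between a suspension and the matching resumption, and *outer* otherwise. An infinite run has infinitely many outer activations, and none of them is a return.

**Definition 4.2.** A *name* in an activation is a variable followed by a string of fields. A blind run has the following *links*, directed forwards in time.

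1. Suppose a data term $u$ is passed to a parameter $x'$, and the fields $\pi$ lead to an occurrence of $x$ in $u$. Then $xp\xrightarrow{=}x'\pi p$ is a link, provided that either $p=\epsilon$, or the sort of $x$ has only one constructor and $p$ starts with one of its fields.
2. Suppose a jump through a variable $r$ chooses a constructor with a field $y$. Then $ryp\xrightarrow{=}yp$ and $r\xrightarrow{\downarrow}y$ are links.

A *descent of depth $d$* is an infinite chain of links, infinitely many of them strict, whose names have length at most $d$.

No link skips an outer activation.

*Example.* Take `f(n) = n()`, `succ[p]() = f(p)` and `zero() = stop`. An infinite blind run that enters `f` must choose `succ` for ever. It has the descent $n\xrightarrow{\downarrow}p\xrightarrow{=}n\xrightarrow{\downarrow}\cdots$, of depth one.

### 4.2. Translation into the λ-calculus

Let $\bar\kappa$ list one variable $\kappa_c$ for each constructor, with a fresh copy of the list for each body. Define
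$$[\![x]\!]=x,\qquad [\![c[\bar u]]\!]=\kappa_c\,[\![\bar u]\!],\qquad [\![r(\bar t)]\!]=[\![r]\!]\,[\![\bar t]\!]\,\bar\kappa .$$
For an equation $c[\bar y](\bar x)=t$, put
$$W_c=\lambda\bar x.\lambda\bar\kappa.[\![t]\!],\qquad U_c=\lambda\bar y.W_c .$$
The *translation* of the scheme is $(\lambda\bar\kappa.[\![t_{\rm main}]\!])\,\bar U$. It is closed and has polynomial size.

**Lemma 4.3** (Transfer).

1. If the true run of a scheme is infinite, its translation diverges.
2. If every infinite blind run has a descent of depth $d$, the translation passes $T_d$.

The proof is in Appendix B.

## 5. Lower bounds at bounded depth

### 5.1. Boolean programs

**Definition 5.1.** A *Boolean program* has finitely many Boolean variables, and labelled instructions of the following kinds.

- A *test*: if $b$ then ($b:=\beta_1$; goto $\ell_1$) else ($b:=\beta_0$; goto $\ell_0$), for constants $\beta_0,\beta_1$.
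- $\mathrm{call}_k\ \ell'$, for $1\le k\le K$: push $k$ and go to $\ell'$.
- *return*: halt if the stack is empty. Otherwise pop a number $k$, set distinguished variables by $b_i:=(i=k)$ for $1\le i\le K$, and go to a fixed label ret.
- *shift*; goto $\ell'$: append a distinguished variable $b_*$ to a queue of $2^h$ bits, and move the first bit of the queue into $b_*$. There is at most one such instruction, and $h\ge1$ is given in unary.

Initially all bits are false and the stack is empty. The program is *mortal* if it halts from every configuration, reachable or not.

Ordinary recursive procedures are obtained by testing $b_1,\dots,b_K$ at ret.

**Lemma 5.2.** Let $\mathcal L$ be in 2-EXPTIME. From a word $w$ one can construct in polynomial time a Boolean program that diverges from its initial configuration if $w\in\mathcal L$, and is mortal otherwise. If $\mathcal L$ is in EXPTIME, no shift is needed. If it is in PSPACE, neither shifts nor calls are needed.

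The proof, a standard simulation, is in Appendix C. The rest of this section proves the following.

**Proposition 5.3.** From a Boolean program $Q$ one can construct in polynomial time a closed λ-expression $P_Q$ with two properties.

1. If $Q$ diverges from its initial configuration, then $P_Q$ diverges.
2. If $Q$ is mortal, then $P_Q$ passes $T_d$ for all $d\ge d_Q$. Here $d_Q=1$ if $Q$ has neither calls nor shifts, $d_Q=2$ if it has calls but no shift, and $d_Q=h+3$ otherwise.

Together with Lemmas 2.4 and 5.2, this gives Theorem 1.2 and the lower bounds in parts 1–3 of Theorem 1.1, since the three classes are closed under complement.

The expression $P_Q$ will be the translation of a scheme. By Lemma 4.3, we need its true run to simulate $Q$, and its infinite blind runs to have descents when $Q$ is mortal.

### 5.2. A wrong guess is a descent

A *guess* is a pair $a=(\ell,\alpha)$, where $\ell$ labels a test and $\alpha\in\{0,1\}$. Each guess has its own sort, with constructors $\mathrm{zero}_a$ and $\mathrm{succ}_a[p]$. It also has three *registers* of that sort, $g_a$, $s_a$ and $x_a$. The registers of all guesses about a variable $b$ form the *block* of $b$.

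A *write* $b:=\beta$ means the following, for every guess $a=(\ell,\alpha)$ about $b$:
$$x_a:=g_a\ \text{ if }\alpha=\beta,\qquad x_a:=s_a\ \text{ otherwise.}$$

Let `Z` list all registers, and let `Z{…}` be the list of terms obtained by performing the indicated assignments in order. Each label $\ell$ has a procedure $f_\ell$. A test of $b$ at $\ell$ is encoded as follows.

```
f_ℓ(Z)        = x_(ℓ,1)(Z)
zero_(ℓ,1)(Z) = x_(ℓ,0)(Z)
zero_(ℓ,0)(Z) = Abort
succ_a[p](Z)  = f_ℓα(Z{g_a := x_a; s_a := p; b := β_α})    for a = (ℓ,α)
```

The body `Abort` is specified separately in each construction.

Write $0$ for $\mathrm{zero}_a$ and $1$ for $\mathrm{succ}_a[0]$. The true run maintains $g_a=1$ and $s_a=0$, with $x_a=1$ if $b=\alpha$ and $x_a=0$ otherwise. The main body supplies such values. So the true run performs the test correctly and never aborts.

A blind run *makes the guess* $a=(\ell,\alpha)$ when it chooses $\mathrm{succ}_a$. The guess is *wrong* if $\alpha$ differs from the value last written to the block.

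**Lemma 5.4.** Suppose that, from some point of a blind run on, a block is changed only by tests and writes. Suppose that it is otherwise carried along by links between names of length at most $d$. If infinitely many guesses on this block are wrong, the run has a descent of depth $d$.

*Proof.* Some guess $a$ is wrong infinitely often. Consider two consecutive occasions on which $a$ is made on this block. On the first, $x_a$ is linked to the new $g_a$, and strictly to the new $s_a$. These two registers are then unchanged until the second occasion.

There is at least one write in between, because the test itself writes. The last such write copies $g_a$ or $s_a$ to $x_a$, and it copies $s_a$ if the second guess is wrong. So a chain of links joins the two occurrences of $x_a$, and it is strict if the second guess is wrong. Concatenate these chains. ∎

*Proof of Proposition 5.3 without calls or shifts.* Let Res have one constructor, with equation `stop() = stop`. Use the body `stop` for returns and for `Abort`.

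An infinite blind run never aborts. If it made only finitely many wrong guesses, some suffix would be an infinite computation of $Q$. So if $Q$ is mortal, some block receives infinitely many wrong guesses. Lemma 5.4 applies with $d=1$. ∎

### 5.3. Depth two can check a return address

A procedure can return all its registers in one tuple. But the tuple has only one equation, so after opening it a blind run no longer knows which call it belongs to. We let the run guess, and make a bad guess cause descent. To this end, call number $k$ places two copies of the returned tuple $k$ positions apart, in a sequence of dummy tuples.

Let `R` list all the blocks. For $i=1,2$, add a sort with constructors $\mathrm{zero}_i$ and $\mathrm{succ}_i$, and registers $c_i,s_i$ of that sort. Their true values are $c_i=1$ and $s_i=0$. Put `Z = (R,c1,c2,s1,s2)`.

The sort Res has the single constructor `tup`, and `Abort` is the *dummy* `tup[R,s1,s2]`. One further sort has the constructors `next` and $\mathrm{exit}_1,\dots,\mathrm{exit}_K$. Below, `q` lists $K+1$ tuples, and `z` lists $K$ variables of the sort of $c_2$.

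```
f_ℓ(Z)                   = tup[R,c1,c2]                   for ℓ: return
f_ℓ(Z)                   = back_k(f_ℓ'(Z), Abort, s2)     for ℓ: call_k ℓ'
back_k(t,j,s)            = t(next^k[exit_k], j,…,j,t,j,…,j, s,…,s)
tup[R,c1,c2](n,q,z)      = n(R,c1,c2,q,z)
next[n](R,c1,c2,q,z)     = q_1(n, q_2,…,q_(K+1),q_(K+1), c2,z_1,…,z_(K−1))
exit_k(R,c1,c2,q,z)      = c1(R{b_i := (i=k) for all i}, c1, z_k, q_(K+1))
succ_1[s1](R,c1,c2,j)    = c2(R,c1,c2,s1,j)
succ_2[s2](R,c1,c2,s1,j) = f_ret(R,c1,c2,s1,s2)
zero_1(R,c1,c2,j)        = j
zero_2(R,c1,c2,s1,j)     = j
```

In the equation for $\mathrm{back}_k$, the list passed as `q` has `t` in position $k$ and `j` elsewhere.

An *unpacking* is the part of a run from $\mathrm{back}_k$ to the next $f_{\rm ret}$ or $\mathrm{zero}_i$. Suppose it chooses `next` $m$ times and then chooses $\mathrm{exit}_{k'}$. It has then opened tuples numbered $0,\dots,m$. Tuples $0$ and $k$ are `t`, and all the others are `j`.

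It takes `R` and $c_1$ from tuple $m$. It takes $c_2$ from tuple $m-k'$, or from `s` if $m<k'$. Since $k'\ge1$, we obtain:

$(*)$ Both $c_1$ and $c_2$ come from `t` if and only if $m=k=k'$.

In the true run $m=k=k'$, so the scheme simulates $Q$.

*Proof of Proposition 5.3 without shifts.* Let $Q$ be mortal, and consider an infinite blind run. If some unpacking never ends, it chooses `next` for ever, and `n` gives a descent. So assume that all unpackings end.

Call the activations of the procedures $f_\ell$ *checkpoints*, and those entered from $\mathrm{succ}_2$ *landings*. A landing is *regular* if the preceding checkpoint is a return instruction, followed by a single unpacking with $m=k=k'$.

We trace $c_i$ and $s_i$ backwards along links. Only names of length at most two are needed, and the proviso of Definition 4.2 holds because Res has one constructor.

- (a) At a checkpoint that is not a landing, $c_i$ and $s_i$ come from $c_i$ and $s_i$ at the preceding checkpoint.
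- (b) At a landing, $c_i$ and $s_i$ come from one name in the last unpacking, and $s_i$ does so strictly. Call this name the *$i$-th source* of the landing.
- (c) At a regular landing, the $i$-th source comes from $c_i$ at the preceding checkpoint.
- (d) At an irregular landing, the $i$-th source comes from $c_i$ or $s_i$ at an earlier checkpoint, and for at least one $i$ it comes from $s_i$.

For (d), consider the argument `t` of the last unpacking. If it was returned by `Abort` or by $\mathrm{zero}_i$, it is a dummy. Otherwise it came from a return instruction, and $(*)$ applies.

*Case 1: infinitely many landings are irregular.* Then there are infinitely many outer landings. Let $A$ and $A'$ be consecutive outer landings. No link skips $A$, so the backward trace from the $i$-th source of $A'$ reaches the $i$-th source of $A$. For each $i$, these traces join into an infinite chain.

Suppose there is an irregular landing after $A$ and no later than $A'$. Take the last one. By (a)–(c), both traces reach its sources. By (d), one of them then passes to $s_i$ at a checkpoint no earlier than $A$. By (a), it stays at $s_i$ until it meets a landing, at the latest $A$. There it takes a strict link, by (b).

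This happens for infinitely many pairs $A,A'$. So one of the two chains is a descent.

*Case 2: finitely many landings are irregular.* After the last of them, the run never aborts, and every return uses the correct number $k$. The blocks are carried through returns by names of length two. Apart from wrong guesses, the run is now a computation of $Q$. Mortality forces infinitely many wrong guesses, and Lemma 5.4 applies with $d=2$. ∎

### 5.4. Depth as part of the input

We store the queue as a complete binary tree, using the interleaving familiar from Braun trees [8]. A leaf holds one copy of the block `Y` of $b_*$. A node with subtrees $l,r$ represents the sequence $l_0r_0l_1r_1\cdots$. To shift this sequence, shift $l$ and exchange the two subtrees.

Introduce one sort for each height $0,\dots,h$, with the single constructor `leaf` or $\mathrm{node}_i$. Add to `R` a register `w` of height $h$. The shift instruction is encoded as follows.

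```
f_ℓ(Z)                          = w(Z)
node_i[l,r_i](Z, r_h,…,r_(i+1)) = l(Z, r_h,…,r_i)
leaf[Y'](Z, r_h,…,r_1)          = f_ℓ'(Z{w := node_h[r_h, … node_1[r_1, leaf[Y]] …];
                                         Y := Y'})
```

The initial tree is built by a chain of $h$ procedures, each passing $\mathrm{node}_i[\mathtt w,\mathtt w]$ to the next.

*Proof of Proposition 5.3 in general.* Each new sort has one constructor. So in true and blind runs alike, these equations perform the shift, and links carry each of the $2^h+1$ copies of the block as a whole. The names involved have length at most $h+2$, or $h+3$ inside a returned tuple.

Case 1 above is unchanged. In Case 2 there are still only finitely many blocks, so one of them receives infinitely many wrong guesses. Lemma 5.4 applies with $d=h+3$. ∎

## 6. No algorithm can choose the depth

We simulate a Turing machine, giving each tape cell its own block. Cells to the left of the head are kept in suspended calls, and cells to the right in a list. The length of a cell's name is then bounded in terms of its position, however far the head wanders.

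Let $M$ be a deterministic machine with a binary, one-way infinite tape. By keeping end markers, we may assume three things about its computation:

- Its action on first visiting a cell does not depend on the content of that cell.
- It never moves left from cell 0.
- It accepts only at cell 0.

We use the standard fact that no decidable set contains all such machines that reject and none that accept.

One step of $M$ is programmed by a loop-free fragment of tests, entered at the label step. It reads and writes the state, held in Boolean variables, and the scanned bit. It then exits to `left` or `right`. In the accepting state it exits to `restart` instead. In the rejecting state it leaves the state unchanged and exits to `fail`.

Encode the tests as in Section 5.2, with `fail(Z)` for `Abort`. Put `Z = (R,Y,w,n,n0)`. Here `R` holds the blocks of the state, `Y` the block of the scanned cell, and `w` the cells to its right. The registers `n` and `n0` hold fuel.

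Apart from procedures and guesses, the sorts have the constructor sets {`more`, `out`}, {`box`}, {`cons`, `nil`} and Res = {`tup`}.

```
tick(Z)          = n(Z)
more[p](Z)       = f_step(Z{n := p})
out(Z)           = fail(Z)
restart(Z)       = tick(Z{state := start; n := n0})
fail(Z)          = left(Z{state := reject})
right(Z)         = w(Z)
box[v](Z)        = v(Z)
nil(Z)           = fail(Z)
cons[Y',w'](Z)   = back(tick(R,Y',w',n,n), Y, n, n0)
left(Z)          = tup[R, box[cons[Y,w]]]
back(t,Y,n,n0)   = t(Y,n,n0)
tup[R,w](Y,n,n0) = tick(R,Y,w,n,n0)
```

The main body jumps to `restart` with initialised blocks, a list of $N$ cells, and both fuel registers equal to $\mathtt{more}^N[\mathtt{out}]$. Let $P_N$ be the translation of this scheme.

**Lemma 6.1.** If $M$ rejects after $\tau\ge1$ steps, then $P_2$ passes $T_{2\tau+2}$.

*Proof.* Consider an infinite blind run. It has infinitely many outer activations of `tick`. Between two consecutive ones, `n` passes through a strict link at `more`, and then one of three things happens:

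- a restart;
- a move right that is later undone by a move left;
- an *advance*, that is, a move right that is never undone.

If there are finitely many outer restarts, `n` gives a descent. An advance copies the decremented fuel into both `n` and `n0`, so the fuel at the next advance is strictly linked from it. Infinitely many advances therefore also give a descent.

In the remaining case, start after the last advance. All outer activations of `tick` now scan the same cell, which we renumber 0. Consider the block of a cell $i\le\tau$.

- When the head is at $i$, the block is in `Y`.
- When the head is to the right of $i$, the block waits in a suspended activation, and is later passed to `back`.
- When the head is to the left of $i$, the block is inside `w`, under names of length at most $2\tau+1$. Inside a returned tuple the bound is $2\tau+2$.

The sorts of `w`, `w'` and `t` have one constructor each. So links carry the blocks of cells $0,\dots,\tau$, and those of the state, through the whole remaining run.

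Between any two consecutive outer restarts, some guess on one of these blocks is wrong. Otherwise the run would follow the computation of $M$ until it first entered `fail`. From then on the state would remain rejecting, and no restart could occur.

There are finitely many such blocks, so Lemma 5.4 gives a descent of depth $2\tau+2$. Now apply Lemma 4.3. ∎

**Lemma 6.2.** If $M$ accepts, then $P_2$ fails $T_d$ for every $d$.

*Proof.* Take $N\ge2$ large enough to supply the tape and fuel that $M$ needs. At cell 0 the register `n0` always has its initial value, so the true run repeats the accepting computation for ever. Thus $P_N$ diverges. By Lemma 2.4, it has an infinite call path without a thread of infinite descent.

The programs $P_N$ and $P_2$ have the same expressions $U_c$. Applications outside these expressions affect the judgements about them only through (Var). By the flow calculation in Appendix B, each operator and operand of such an application has exactly one value. The conclusions that they supply to (Var) depend only on which constructor occurs directly in which field or argument of the main body. This information is the same for all $N\ge2$.

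By induction on derivations, $P_N$ and $P_2$ therefore have the same judgements about subexpressions of the $U_c$. The infinite path of $P_N$ enters the body of `restart`, and thereafter stays among these subexpressions. That body is also reachable from $P_2$. So the same tail shows that $P_2$ fails $T_d$. ∎

The program $P_2$ is computable from $M$. A decision procedure for "passes $T_d$ for some $d$" would thus separate rejecting from accepting machines. This proves part 4 of Theorem 1.1.

**Corollary 6.3.** No computable function of the program bounds the least successful depth, for all closed programs that have one.

*Proof.* Such a bound would reduce the problem of part 4 to finitely many decidable tests. ∎

## 7. Concluding matters

The Jones–Bohr test lies in the same complexity class as its first-order predecessor, although it may generate exponentially many graphs. The reason is that a returned operand contributes at most one arc. With one more level of names, a returned closure can carry a whole machine state, and the test becomes EXPTIME-complete. By Theorem 1.2, no sound refinement of either test escapes the corresponding lower bound.

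Our undecidability proof depends on nested calls to keep tape cells within reach. We leave open whether the existence of a successful depth is decidable for translations of schemes without nested calls.

## Appendix A. Proof of Lemma 2.4

We use three facts from [4, §§3 and 5].

- A diverging program has an infinite call chain of exact states, starting at $P:[\,]$.
- An exact call or evaluation from a reachable state remains derivable in the approximate rules when environments are erased.
- There is a well-founded transitive relation $\succ$ on states. A state is greater than each state nested in its environment, and greater than each proper subexpression under an environment that agrees with its own on the free variables of that subexpression.

A name $p$ may denote nothing in a state $s$. Let $p_0$ be its longest prefix that does denote a state $s_0$. Define the *size* of $p$ in $s$ to be
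$$(s_0,\ d-(|p|-|p_0|)).$$
Order sizes lexicographically, using $\succ$ on the first component. This order is well founded.

Call a graph *safe* for two states if its non-strict arcs preserve size and its strict arcs decrease size. Each elementary graph is safe for the corresponding exact states. Its non-strict arcs join names that follow the same path into the same closure. The arcs $\epsilon\xrightarrow{\downarrow}\epsilon$ pass to a proper subexpression.

For an arc $xp\xrightarrow{\downarrow}pq$ of $L_x$, the size of $xp$ in $x:\rho$ is the size of $p$ in $\rho(x)$. Appending $q$ either reaches a nested state, or keeps the state and lowers the second component.

Composition and union preserve safety. By induction on exact derivations, every exact call from a reachable state therefore has a derivable safe graph. The second fact supplies the premises of (Var). Along an infinite exact call chain, a thread of infinite descent would give an infinite decreasing sequence of sizes. So a diverging program fails $T_d$. ∎

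## Appendix B. Proof of Lemma 4.3

For part 1, a data value $c[\bar u]$ is represented by the closure of $W_c$ that binds its fields to the representations of $\bar u$. Each step of the true run is reproduced by at least one exact call, in order. An infinite true run therefore gives an infinite evaluation. We turn to part 2.

**Flow.** Let $F_S$ be the set of all $W_c$ with $c$ of sort $S$. Assign a set $F(e)$ of abstractions to every variable and subexpression:

- $F(e)=\{e\}$ for an abstraction;
- $F(\kappa_c)=\{U_c\}$ for each copy of $\kappa_c$;
- $F(x)=F_S$ for any other variable, of sort $S$;
- $F([\![c[\bar u]]\!])=\{W_c\}$;
- $F(e)=F_{\rm Res}$ for the whole program and for each $[\![r(\bar t)]\!]$;
- for a proper prefix $a_0a_1\cdots a_i$ of one of these applications, remove $i$ leading λ's from each member of $F(a_0)$.

Suppose $e_1@e_2$ occurs in the program and $\lambda x.e_0\in F(e_1)$. The sorting rules give $F(e_2)\subseteq F(x)$ and $F(e_0)\subseteq F(e_1@e_2)$. Induction on derivations now shows that $e\Downarrow v,G$ implies $v\in F(e)$.

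**Applications.** Consider one of the complete applications $e=a_0a_1\cdots a_m$ in the translation, with $m\ge1$. Its proper prefixes have $c$-calls only to abstractions. So a derivation of $e\to_c b,H$ consists of derivations of
$$a_0\Downarrow\lambda x_1\cdots x_m.b,\ G_0\qquad\text{and}\qquad a_i\Downarrow v_i,\ G_i\quad(1\le i\le m).$$
Applying (Call) $m$ times shows that $H$ contains the following arcs, with strictness preserved:

- each arc $p\to q$ of $G_0$ with $p,q\ne\epsilon$;
- an arc $p\to x_iq$ for each arc $p\to q$ of $G_i$, whenever $p\ne\epsilon$ and $x_iq$ is a name of $b$.

**Data terms.** Suppose $[\![u]\!]\Downarrow v,G$, and the fields $\pi$ lead to $x$ in $u$. Then $G$ has an arc $xp\to\pi p$, whenever both strings have length at most $d$ and $p$ satisfies the proviso of Definition 4.2.

For $u=x$, the proviso and the flow calculation ensure that $p$ is a name of $v$, so the arc is in $L_x$. For $u=c[\bar u]$, use induction and the previous paragraph. Every field of $c$ is free in $W_c$.

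**Derivations describe blind runs.** We prove two claims by simultaneous induction on derivations. All chains below use names of length at most $d$.

(A) A derivation of $[\![t]\!]\to_c e,H$, for a jump or nested call $t$, has $e=[\![t']\!]$ for some body $t'$. It determines a piece of a blind run from $t$ to $t'$, in which all suspensions are resumed. Suppose a chain of links leads from $p$ in the first activation to a name $q$ of $[\![t']\!]$ in the last. Then $H$ has an arc $p\to q$, which is strict if the chain is.

(B) A derivation of $[\![t]\!]\Downarrow v,G$, for a body $t$, determines such a piece from $t$ to a return $u$. Suppose a chain leads from $p$ to $xq$ in the last activation. Suppose also that $\pi$ leads to $x$ in $u$, that $q$ satisfies the proviso, and that $|\pi q|\le d$. Then $G$ has an arc $p\to\pi q$, which is strict if the chain is.

For a jump, (A) follows from the paragraphs on applications and data terms. The value $W_c$ derived for $r$ determines the constructor chosen, and the links of the second kind are arcs of $L_r$. For a nested call, argue in the same way, applying (B) to the first operand $g(\bar u)$, regarded as a jump.

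For a return, (B) is the statement about data terms. For any other body, it follows from (A), the induction hypothesis and (Result).

**Infinite paths.** Variables and abstractions have no calls, and translated data terms start no infinite path. An infinite call path from the program therefore reaches the main body.

From a translated jump, the path must take a $c$-call. From a translated nested call it has two options. It may take a $c$-call, which completes the nested call. Or it may descend through (Operator) and (Operand) steps to $[\![g(\bar u)]\!]$, and take a $c$-call from there. In that case the suspension is never resumed. The descending steps preserve all nonempty names of $[\![g(\bar u)]\!]$.

By (A), the path thus determines an infinite blind run, whose outer activations are the bodies on the path. A descent in this run meets every outer activation from some point on. By (A), its pieces between consecutive outer activations give arcs of the corresponding graphs, strict whenever the piece is. These arcs form a thread of infinite descent. ∎

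## Appendix C. Proof of Lemma 5.2

The main routine repeatedly initialises its storage and decides whether $w\in\mathcal L$. It returns as soon as the answer is no. If $w\in\mathcal L$, it diverges.

For $w\notin\mathcal L$, we arrange that every routine returns when started at any of its instructions, with any stored values. A finite stack is then exhausted one frame at a time, so the program is mortal. For the main routine, it is enough that a partly executed iteration ends, since the next iteration answers no.

**PSPACE.** Store the configuration of a deterministic polynomial-space machine in Boolean variables. Simulate each step by a loop-free fragment, and increment a binary step counter. Stop when the machine halts or the counter overflows. Polynomially many counter bits suffice for a correct answer, and the loop ends from every configuration.

**EXPTIME.** By [1], EXPTIME equals alternating polynomial space. We may assume that all computation paths of the alternating machine have at most exponential length. Keep its configuration, a result bit and a binary depth counter in global variables.

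A procedure Eval returns immediately if the state is final or the counter is maximal. Otherwise, for each available move in turn, it does the following:

1. Make the move and increment the counter.
2. Call Eval.
3. Decrement the counter and undo the move.
4. Return if the result settles the existential or universal state.

If no move settles the state, Eval returns the remaining answer. Use a separate call instruction for each combination of state, scanned symbol and move. The return point then determines what to undo and which move to try next.

By induction on the distance of the counter from its maximum, every call of Eval returns with the counter unchanged, whatever the other stored values are. A partly executed body makes only finitely many further calls, so it also returns.

**2-EXPTIME.** This class equals alternating exponential space [1]. Use the same procedure, but store the tape and the depth counter in disjoint parts of an array of $2^h$ bits, with $h$ polynomial in $|w|$.

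The queue and $b_*$ together form a cycle of $2^h+1$ bits. A subroutine performs the single shift instruction and advances a position counter modulo $2^h+1$, treating out-of-range values as $2^h$. To access an array element, shift until the position counter equals its address.

Initialisation and arithmetic on the depth counter now use loops controlled by fixed-width counters. These loops contain no call of Eval and end from every configuration. The preceding argument applies unchanged. ∎
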